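# Local exact boundary controllability with state constraints for the Penrose–Fife phase-field model after a small random change of the wall temperature

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 93B05, 35K59, 80A22, 93C20.

*Keywords.* Exact controllability, state constraints, phase transitions, phase-field models.

**Abstract**

This article treats the Penrose–Fife model with a nonconstant affine latent heat in a smooth three-dimensional domain. The control is the wall temperature on an arbitrarily small part of the boundary. We first add an explicit, arbitrarily small, smooth random term to the wall temperature there. Almost surely, every smooth trajectory or steady state is then locally exactly controllable in any time, provided its latent heat does not vanish identically where this term acts. Strictly satisfied state constraints are preserved. The random term cannot be omitted in general: in a ball, small-time local controllability fails at a dense set of points on suitable branches of homogeneous equilibria.

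## 1 Introduction

The subject of this article is the boundary control of the quasilinear parabolic system

$$\phi_t=\Delta\phi-s_0'(\phi)-\frac{\lambda(\phi)}{T},\tag{1}$$

$$T_t=-\Delta\Big(\frac1T\Big)-\lambda(\phi)\phi_t+v,\tag{2}$$

in a bounded domain $\Omega\subset\mathbb R^3$ of class $C^\infty$. With the outer normal $\nu$ and a constant $\alpha>0$, the boundary conditions are

$$\partial_\nu T=-\alpha(T-w),\qquad \partial_\nu\phi=0 .\tag{3}$$

This is the model of Penrose and Fife [21] for an order parameter $\phi$ and the absolute temperature $T$. Two diffusion constants have been removed by rescaling $x$ and $T$. We call $w$ the wall temperature, and we assume throughout that

**(H1)** $s_0\in C^\infty(D)$ for an open interval $D$, and $v\in C^\infty(\overline\Omega\times\mathbb R)$ is fixed;

**(H2)** $\lambda(\phi)=a\phi+b$ with $a\neq0$.

Smooth double wells and the logarithmic potential are included.

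Global solvability is treated in [24], and optimal control in [25, 9]. Horn, Sokolowski and Sprekels [16] imposed pointwise bounds on $\phi$ and $T$, and derived an optimality system for approaching a target state. We ask whether a target can be attained *exactly* within such bounds, using only $w$ on a small set $\Gamma\subset\partial\Omega$.

Phase-field systems of Caginalp type can be controlled by one distributed heat source [3]. One boundary control is harder to use, since the boundary values of the adjoint temperature do not determine the adjoint order parameter locally. A one-dimensional phase-field system is treated in [14] under conditions on its parameters. For linear systems on an interval, the answer depends on Diophantine properties of the diffusivities [5]. The published null controllability results known to us in higher dimensions require special, essentially product, geometries [7], or equal diffusivities and geometric control conditions [2]. The general problem is discussed in [4].

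We prove the following results.

- Add to any smooth wall temperature the random term (7) below. Almost surely, every smooth solution whose latent heat $\lambda(\phi)$ is nonzero at some point of $\Gamma$ where this term acts is locally exactly controllable from $\Gamma$ (Theorem 1). There is no geometric condition and no minimal time. The solution may be time dependent, unstable, or contain interfaces.
- The random term may be chosen independent of time. Two steady states on a continuum of such steady states can then be steered exactly into one another, while the state stays close to the continuum (Theorem 2).
- For unperturbed wall temperatures the first statement is false in general, even in a ball with $\Gamma=\partial\Omega$ (Theorem 3).

The proof uses both nonlinear features of the model. An oscillation of $w$ creates a thin boundary layer. Through the term $1/T$, this layer transmits a first order expression in the adjoint order parameter to the observed quantity. Through $a\ne0$, a second layer transmits the adjoint order parameter itself. A counting argument shows that cancellation of these signals is very improbable.

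Linearizing along a suitable trajectory is Coron's return method [10]. Theorem 1 is a counterpart of Sontag's finite-dimensional theorem on universal nonsingular controls [23]. Random forcing is used in [15, 17] to obtain *approximate* controllability of linearized equations. We also use the idea of determining modes [12], and the time iteration of [19] in a nonlinear form as in [1].

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\|\cdot\|_{m,I}$ for the $C^m$ norm on $\overline\Omega\times \overline I$ or $\partial\Omega\times \overline I$. A *solution* on $[t_0,t_1]$ is a pair in $W^{2,1}_6(\Omega\times(t_0,t_1))^2$ with $\phi\in D$ and $T>0$ on the closed cylinder. It is continuous in time with values in

$$Y=W_6^{5/3}(\Omega)^2\subset C^1(\overline\Omega)^2 .$$

Solutions are unique, by the usual energy estimate. If $w$ is smooth, Schauder estimates applied alternately to (1) and (2) show that they are smooth for $t>t_0$.

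Up to time reversal, all linear systems below have the form

$$\begin{aligned}
\partial_ty_1-d_1\Delta y_1&=L_1y+f_1,\\
\partial_ty_2-d_2\Delta y_2&=d_3\,\partial_ty_1+L_2y+f_2,\qquad \partial_\nu y_i+\beta_iy_i=g_i .
\end{aligned}\tag{4}$$

The coefficients are smooth, $d_1,d_2>0$, and the $L_i$ are of first order in $x$. We use the following standard facts.

**Proposition 1** *For (4) on a bounded time interval $I$, the following hold.*

*(a) For compatible data $y(\inf I)\in Y$, $f\in L^6$, $g\in C^2$, there is a unique solution in $W_6^{2,1}$, and it depends boundedly on the data.*

*(b) If $f=g=0$, the problem is well posed in $L^2$, and $\|y(t)\|\le C\|y(t')\|$ for $t'\le t$.*

*(c) If $I'\subset I$ has distance at least $\tau\in(0,1]$ from $\inf I$, then*

$$\|y\|_{m,I'}\le C_m\tau^{-C_m}\big(\|y\|_{L^2(\Omega\times I)}+\|(f,g)\|_{2m+2,I}\big).$$

*The constants are uniform for bounded families of coefficients with $d_1,d_2$ bounded away from zero. In (b) and (c) they are also uniform for subintervals of $I$.*

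Parts (a) and (c) follow from the scalar theory [18, Ch. IV], applied first to $y_1$ and then to $y_2$. For (c) one uses finitely many cut-off functions in time. Part (b) is the energy estimate for $A\|y_1\|^2+\|y_2-d_3y_1\|^2$ with $A$ large.

Section 2 formulates the control problem. Section 3 computes the boundary layers, and Section 4 derives an observability estimate from them. The controllability theorems are proved in Section 5, and the counterexample in Section 6.

## 2 The Control Problem

Let $\Gamma\subset\partial\Omega$ be open, and let $(\bar\phi,\bar T)$ be a smooth solution on $[t_0,t_1]$ with wall temperature $\bar w$.

**Control Problem (CP)**

Given $\varepsilon>0$, $m_0\ge2$, and an initial state $(\phi_0,T_0)\in Y$ satisfying (3) with $\bar w(\cdot,t_0)$, find $k$ with the following properties.

1. $k$ has compact support in $\Gamma\times(t_0,t_1)$, and $\|k\|_{C^{m_0}}\le\varepsilon$.
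2. The solution with $w=\bar w+k$ and initial state $(\phi_0,T_0)$ exists on $[t_0,t_1]$ and satisfies
$$|\phi-\bar\phi|+|T-\bar T|\le\varepsilon\quad\text{on }\overline\Omega\times[t_0,t_1].\tag{5}$$
3. $(\phi,T)(t_1)=(\bar\phi,\bar T)(t_1)$.

We call $(\bar\phi,\bar T)$ *locally exactly controllable from $\Gamma$* if, for all $\varepsilon$ and $m_0$, there is $\rho>0$ such that (CP) is solvable for every such initial state within distance $\rho$ of $(\bar\phi,\bar T)(t_0)$ in $Y$.

Next we describe the wall temperatures. Let $X=(X_n)_{n\ge2}$ be independent and uniformly distributed in $[-1,1]$, and put

$$g_X(s)=\sum_{N\ge1}\varepsilon_N\sum_{2^N\le n<2^{N+1}}X_n\cos ns,\qquad \varepsilon_N=N^{-N}.\tag{6}$$

Every derivative of $g_X$ is bounded uniformly in $X$. Fix a compact interval $\mathcal P$, possibly a point, and smooth functions $w^0(x,t,\sigma)$ and $\chi(x,t)$, where $x\in\partial\Omega$, $t\in\mathbb R$, $\sigma\in\mathcal P$. We set

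$$w_{X,\sigma}=w^0(\cdot,\cdot,\sigma)+\chi\,g_X(S),\tag{7}$$

where either

- **(I)** $S=t$, or
- **(II)** $S\in C^\infty(\partial\Omega)$, and its tangential gradient has no zero on the support of $\chi$.

**Remarks:**

- The function $\chi$ may be arbitrarily small and supported in $\Gamma$. In case (II) it may be independent of $t$.
- Suppose that $(\bar\phi,\bar T)$ strictly satisfies the state constraints $K_1\le T\le K_2$, $K_3\le\phi\le K_4$ of [16]. By (5), so does the controlled state if $\varepsilon$ is small. The same applies to the bounds on $w$ and $w_t$ imposed there.
- The parameter $\sigma$ is needed only for Theorem 2.

Along a given solution $(\phi,T)$ we use the abbreviations

$$u=1/T,\qquad \ell=\lambda(\phi),\qquad \mu=s_0''(\phi)+au,\qquad\beta=\alpha(2wu-1).$$

The variations $\psi,\eta,k$ of $\phi,u,w$ satisfy

$$\begin{gathered}
\psi_t-\Delta\psi+\mu\psi+\ell\eta=0,\qquad (T^2\eta-\ell\psi)_t-\Delta\eta=0,\\
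\partial_\nu\psi=0,\qquad \partial_\nu\eta+\beta\eta=-\alpha u^2k .
\end{gathered}\tag{8}$$

The variation of $T$ is $\theta=-T^2\eta$, and it satisfies $\partial_\nu\theta+\alpha\theta=\alpha k$. We write $U=(\psi,\theta)$. The adjoint system for $y=(q,p)$ is

$$\begin{gathered}
-q_t-\Delta q+\mu q+\ell p_t=0,\qquad -T^2p_t-\Delta p+\ell q=0,\\
\partial_\nu q=0,\qquad\partial_\nu p+\beta p=0 .
\end{gathered}\tag{9}$$

Green's formula gives

$$\frac d{dt}\int_\Omega\big((q-\ell p)\psi-p\theta\big)\,dx=-\alpha\int_{\partial\Omega}u^2kp .\tag{10}$$

**Proposition 2** *Let $(\bar\phi,\bar T)$ be a smooth solution on $[t_0,t_1]$, and let $t_0\le t'\le t''<t_1$. Let $U$ solve (8) along it on $[t',t_1]$, with compatible data $U(t')\in Y$ and $k\in C^2$. Suppose that $\rho=\|U(t')\|_Y+\|k\|_{C^2}$ is small. Then the solution with $w=\bar w+k$ and initial value $(\bar\phi,\bar T)(t')+U(t')$ exists on $[t',t_1]$. It equals $(\bar\phi,\bar T)+U+O(\rho^2)$ in $W^{2,1}_6$ and in $C([t',t_1];Y)$, uniformly in $t'\le t''$.*

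**Proof:** The conditions (3) are linear. Since $W_6^{2,1}$ embeds into $C([t',t_1];C^1(\overline\Omega))$, equations (1)–(2) define a smooth map from a neighbourhood of $(\bar\phi,\bar T)$ into $L^6$. The claim follows from Proposition 1(a) and the contraction principle. □

To treat all solutions at once, we divide them into countably many bounded classes. A *frame* consists of a disc $\Gamma_0$ from a fixed countable base of smooth coordinate discs in $\partial\Omega$, a rational number $t_\infty$, and integers $j_1\ge2$, $B\ge1$. We put

$$J=[t_\infty-1/j_1,\;t_\infty],\qquad J^+=[t_\infty-2/j_1,\;t_\infty+1/j_1],$$

and require that $\chi$ has no zero on $\overline\Gamma_0\times J$. A solution on $J^+$ with some wall temperature $w_{X,\sigma}$ *belongs to the frame* if

$$\|(\phi,T)\|_{W_6^{2,1}}\le B,\quad T\ge\frac1B,\quad \operatorname{dist}(\phi,\partial D)\ge\frac1B,\quad\text{and}\quad |\ell|\ge\frac1B\ \text{ on }\Gamma_0\times J .$$

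All derivatives of these solutions are bounded on a fixed neighbourhood of $J$, uniformly in $X$ and $\sigma$.

For $j\ge j_1$ let $t_j=t_\infty-1/j$ and $I_j=(t_j,t_{j+1})$. Let $I_j'$ be the middle third of $I_j$, let $I_j''$ be its middle half, and set $\Sigma_j=\Gamma_0\times I_j'$.

## 3 Boundary Layers

In Sections 3 and 4 a frame is fixed. Constants may depend on the frame and on the fixed data, but not on the solution. We let $N$ be large, $j_1\le j\le N$, and $\omega=2^N$. In these two sections, both $A\lesssim A'$ and $A=O(A')$ mean $|A|\le CN^CA'$. Note that $\varepsilon_N$ is eventually smaller than any fixed negative power of $\omega$.

We call $Z=(\phi,u,q,p)$ a *normalized quadruple* if $(\phi,1/u)$ belongs to the frame, $(q,p)$ solves (9) on $I_j$, and $\|(q,p)\|_{L^2(\Omega\times I_j)}\le1$. Let $I_j^0$ be $I_j$ shortened by $N^{-3}$ at both ends. Proposition 1(c) gives

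$$\|Z\|_{m,I_j^0}\lesssim1\qquad\text{for every fixed }m.\tag{11}$$

The linearization of (1)–(3), (9) at $Z$ is a system for $W=(\psi,\eta,\dot q,\dot p)$. It consists of (8) and

$$\begin{gathered}
-\dot q_t-\Delta\dot q+\mu\dot q+\ell\dot p_t=-(s_0'''(\phi)\psi+a\eta)q-a\psi p_t,\\
-T^2\dot p_t-\Delta\dot p+\ell\dot q=-2T^3p_t\eta-aq\psi,\\
\partial_\nu\dot q=0,\qquad\partial_\nu\dot p+\beta\dot p=-2\alpha(uk+w\eta)p .
\end{gathered}\tag{12}$$

On $\Sigma_j$ we consider the three quantities

$$G_0(Z)=p,\qquad G_1(Z)=(\ell q)_t-af(T)\ell q,\qquad G_2(Z)=\ell q,$$

where

$$f(T)=\frac{2T}{(1+T)(1+T^2)}\ \text{ in case (I)},\qquad f(T)=\frac3{T^3}\ \text{ in case (II)}.$$

Their linearizations at $Z$ are denoted by $DG_l$.

Near the boundary we use coordinates $x'\in\partial\Omega$ and $r=\operatorname{dist}(x,\partial\Omega)$, and we extend $S$ independently of $r$. Let $\mathcal T=\partial_t$ in case (I), and $\mathcal T=|\nabla S|^{-2}\nabla S\cdot\nabla$ in case (II). In both cases $\mathcal TS=1$ and $\mathcal Tr=0$. Put $\delta_n=n^{-1/2}$ in case (I), and $\delta_n=n^{-1}$ in case (II).

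**Proposition 3** *Fix $m$. Let $Z$ be a normalized quadruple with $\|p\|_{L^2(\Sigma_j)}\le\varepsilon_N^2$. For every integer $n\in[\omega,2\omega)$ there is a function $W_n=e^{inS}A_n$ on $\overline\Omega\times I_j^0$ with the following properties.*

*(a) $W_n$ solves (8), (12) with $k=\chi e^{inS}$, up to errors whose $C^m$ norm is $O(\omega^{-8})$.*

*(b) $A_n$ is supported in a thin collar over $\operatorname{supp}\chi$, and $|\mathcal T^lA_n|\lesssim1$ for every fixed $l\ge0$.*

*(c) On $\Sigma_j$,*

$$DG_0\,W_n=\delta_n^5e^{inS}\big(c_0G_1+O(\omega^{-1/2})\big),\qquad DG_1\,W_n=\delta_ne^{inS}\big(c_1G_2+O(\omega^{-1/2})\big).$$

*The functions $c_0,c_1$ do not depend on $n$. They are bounded with all their derivatives, and they are bounded away from zero.*

**Proof:** *Step 1: The expansion.* Write $\delta=\delta_n$ and $R=r/\delta$. We look for $A_n$ in the form

$$\sum_{l\ge1}\delta^l\,(\Psi_l,H_l,Q_l,P_l)(x',t,R),$$

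with smooth profiles which decay exponentially in $R$, together with their derivatives. Multiply the equations by $\delta^2$ and the boundary conditions by $\delta$, and expand all coefficients in powers of $r=\delta R$. Put

$$\gamma_1=e^{i\pi/4},\ \ \gamma_2=e^{i\pi/4}T\ \text{ in case (I)},\qquad \gamma_1=\gamma_2=|\nabla S|\ \text{ in case (II)}.$$

Here and below, coefficients are evaluated at $r=0$. At order $\delta^l$, the profiles of index $l$ enter through

$$(\gamma_1^2-\partial_R^2)\Psi_l,\quad(\gamma_2^2-\partial_R^2)H_l,\quad(\bar\gamma_1^2-\partial_R^2)Q_l,\quad(\bar\gamma_2^2-\partial_R^2)P_l,$$

and through their first $R$-derivatives at $R=0$. In case (I), the second expression also contains $-i\ell\Psi_l$, and the third contains $i\ell P_l$. All remaining terms involve only $\chi$ or profiles of lower index.

For $\operatorname{Re}\gamma>0$ and exponentially decaying $\varphi$, the equation $\gamma^2F-F''=\varphi$ with prescribed $F'(0)$ has exactly one decaying solution. The profiles are therefore determined recursively, and they vanish outside $\operatorname{supp}\chi$. The pairs $(Q_l,P_l)$ depend linearly on $(q,p)$, so (11) bounds all profiles by $O(1)$. We truncate the series at a sufficiently high fixed order and multiply by a fixed cut-off function of $r$. This gives (a) and (b).

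*Step 2: The leading profiles.* Suppose first that $p=0$ on $\Sigma_j$. By (9) we then have $\partial_rp=0$ and $\partial_r^2p=\ell q$ there, so that

$$p_t=\tfrac12r^2(\ell q)_t+O(r^3).\tag{13}$$

Over $\Sigma_j$ the recursion gives $\Psi_l=Q_l=0$ for $l\le2$, $P_l=0$ for $l\le4$, and

$$H_1=c_*e^{-\gamma_2R},\qquad c_*=-\frac{\alpha\chi}{\gamma_2T^2}.$$

The next profiles have vanishing derivative at $R=0$ and satisfy

$$\begin{gathered}
(\gamma_1^2-\partial_R^2)\Psi_3=-\ell H_1,\qquad(\bar\gamma_1^2-\partial_R^2)Q_3=-aqH_1,\\
(\bar\gamma_2^2-\partial_R^2)P_5=-T^3(\ell q)_tR^2H_1-aq\Psi_3-\ell Q_3 .
\end{gathered}$$

If $\gamma^2F-F''=\varphi$ and $F'(0)=0$, then $F(0)=\gamma^{-1}\int_0^\infty e^{-\gamma R}\varphi\,dR$. For $\varphi=e^{-sR}$ one finds

$$F(0)=\frac1{\gamma(\gamma+s)},\qquad\int_0^\infty Fe^{-s'R}\,dR=\frac{\gamma+s+s'}{\gamma(\gamma+s)(\gamma+s')(s+s')}.\tag{14}$$

Let $M$ be the last expression for $(\gamma,s,s')=(\gamma_1,\gamma_2,\bar\gamma_2)$. Replacing $\gamma_1$ by $\bar\gamma_1$ turns $M$ into $\overline M$. Hence

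$$P_5(0)=\frac{c_*}{\bar\gamma_2}\Big(2a\ell q\operatorname{Re}M-\frac{2T^3}{(\gamma_2+\bar\gamma_2)^3}(\ell q)_t\Big).$$

In cases (I) and (II), respectively,

$$M=\frac{1+T-iT}{\sqrt2\,T(1+T)(T+i)},\qquad M=\frac3{8|\nabla S|^3}.$$

In both cases $(\gamma_2+\bar\gamma_2)^3T^{-3}\operatorname{Re}M=f(T)$. This proves the first formula in (c), with

$$c_0=-\frac{2T^3c_*}{\bar\gamma_2(\gamma_2+\bar\gamma_2)^3}.$$

For the second formula we note that

$$DG_1\,W=(\partial_t-af(T))(aq\psi+\ell\dot q)+aT^2f'(T)\,\ell q\,\eta .$$

In case (II) only the last term is of order $\delta$, and $c_1=-9ac_*T^{-2}$. In case (I) the time derivative contributes $i\delta\,(aq\Psi_3(0)+\ell Q_3(0))$ as well. By (14),

$$c_1=ac_*\Big(T^2f'(T)-\frac1{1+T}-\frac i{T-i}\Big).$$

The bracket has imaginary part $-T/(1+T^2)\ne0$. Since $a\neq0$ and $\chi$ has no zero on $\overline\Gamma_0\times J$, both $c_0$ and $c_1$ are bounded away from zero.

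*Step 3: Small boundary values of $p$.* In general, (9) shows that $p$, $\partial_rp$ and $\partial_r^2p-\ell q$ on $\Sigma_j$ are linear combinations of tangential and time derivatives of $p|_{\Sigma_j}$. The same therefore holds for all terms omitted in Step 2. By (11) and interpolation, each such derivative is $O(\|p\|_{L^2(\Sigma_j)}^{1/2})=O(\varepsilon_N)$. These terms are absorbed by the remainders in (c). □

## 4 Observability

We first show that smallness of $G_l$ almost surely forces smallness of $G_{l+1}$.

**Proposition 4** *For almost every $X$ there is $N_0$ with the following property. Let $N\ge N_0$, $j_1\le j\le N$ and $l\in\{0,1\}$. Let $Z$ be any normalized quadruple on $I_j$ with wall temperature $w_{X,\sigma}$, $\sigma\in\mathcal P$. Then, with norms in $L^2(\Sigma_j)$, the three inequalities*

$$\|G_0(Z)\|\le\varepsilon_N^2,\qquad\|G_l(Z)\|\le\varepsilon_N^2,\qquad\|G_{l+1}(Z)\|\ge\omega^{-1/20}\tag{15}$$

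*do not hold simultaneously.*

**Proof:** Fix $N,j,l$. Let $\mathcal B$ be the set of those $X$ for which some pair $(\sigma,Z)$ satisfies (15). We call this pair a *witness*. By Proposition 1(c) and the Arzelà–Ascoli theorem, $\mathcal B$ is closed in the product topology, hence measurable. We estimate its probability.

*Step 1: Determining averages.* Let $h=\omega^{-1/20}$. Choose at most $Ch^{-4}$ points $z_i\in\overline\Omega\times I_j''$ such that every point of this set is within distance $h$ of one of them. Let $\Lambda_iV$ be the average of $V$ over $\Omega\times\mathbb R$ with weight $\varphi((\cdot-z_i)/h)$, where $\varphi$ is a fixed standard mollifier in $\mathbb R^4$.

Let $V$ solve, on an interval $I\subset I_j''$, a system with the structure of (8), (12), with inhomogeneities $F$ in the equations and boundary conditions. By this we mean that:

- the first pair solves a forward system (4);
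- the second pair solves a backward system (4), whose data also contain the first pair, multiplied by coefficients satisfying (11);
- the coefficients of the two systems (4) are bounded in terms of the frame.

Let $I^{(s)}$ denote $I$ shortened by $sN^{-5}$ at both ends. Two applications of Proposition 1(c) give, with $m'$ depending only on $m$,

$$\|V\|_{m,I^{(1)}}\lesssim\|V\|_{0,I}+\|F\|_{m',I}.\tag{16}$$

Moreover, $\|V\|_{0,I^{(2)}}\le\max_i|\Lambda_iV|+Ch\|V\|_{1,I^{(1)}}$. Since $hN^C\to0$, it follows for large $N$ that

$$\|V\|_{0,I^{(2)}}\le\max_i|\Lambda_iV|+\|F\|_{m',I}+\tfrac12\|V\|_{0,I}.$$

We iterate this $N^2$ times and use (16) once more. If $I^-$ is $I$ shortened by $3N^{-3}$ at both ends, we obtain for $m\geq 1$

$$\|V\|_{m,I^-}\lesssim\max_i|\Lambda_iV|+\|F\|_{m',I}+2^{-N^2}\|V\|_{0,I}.\tag{17}$$

As $|I_j|\ge1/(2N^2)$, two such shortenings of $I_j''$ still contain $I_j'$.

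*Step 2: Comparison of two witnesses.* Let $K=\lfloor\omega^{1/4}\rfloor$. Choose a set $\mathcal F$ of $K$ integers in $[\omega,2\omega)$ with mutual distances at least $\omega^{1/2}$. Let $X,X'\in\mathcal B$ agree outside $\mathcal F$, and suppose that their witnesses satisfy

$$|\sigma'-\sigma|\le\varepsilon_N^2,\qquad|\Lambda_i(Z'-Z)|\le\varepsilon_N^2\quad\text{for all }i.\tag{18}$$

We claim that $\xi_n=X_n'-X_n$ satisfies $|\xi_n|\le\frac12$ for all $n\in\mathcal F$.

The two wall temperatures differ by

$$k=\varepsilon_N\chi\sum_{n\in\mathcal F}\xi_n\cos nS+O(\varepsilon_N^2),$$

with the remainder measured in any fixed $C^m$ norm. By the mean value theorem, $W=Z'-Z$ solves a system as in Step 1, whose inhomogeneities are multiples of $k$. Thus (17) gives

$$\|W\|_{m,(I_j'')^-}\lesssim\varepsilon_N\omega^{C_m}\qquad\text{for every fixed }m.$$

By Taylor's formula, $W$ then solves the linearization (8), (12) at $Z$, up to errors $O(\varepsilon_N^2\omega^C)$ in any fixed norm.

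Take the functions $W_n$ of Proposition 3, with $m$ sufficiently large, and set

$$V=W-\varepsilon_N\sum_{n\in\mathcal F}\xi_n\operatorname{Re}W_n .$$

Then $V$ solves (8), (12) with $k=0$, up to errors $O(\varepsilon_N\omega^{-7})$. The field $\mathcal T$ is tangent to the boundary. Repeated integration by parts along it, together with Proposition 3(b), gives $|\Lambda_iW_n|\lesssim(h\omega)^{-9}$. Hence $|\Lambda_iV|\lesssim\varepsilon_N\omega^{-7}$, and (17) yields

$$\|V\|_{1,I_j'}\lesssim\varepsilon_N\omega^{-7}.$$

Let $\kappa=5$ if $l=0$, and $\kappa=1$ if $l=1$. Proposition 3(c) now shows that on $\Sigma_j$

$$\frac{G_l(Z')-G_l(Z)}{\varepsilon_N}=\sum_{n\in\mathcal F}\xi_n\delta_n^\kappa\operatorname{Re}\big(e^{inS}c_lG_{l+1}(Z)\big)+O\big(K\delta_\omega^\kappa\,\omega^{-1/2}\big).$$

By (15), the left side has $L^2$ norm at most $2\varepsilon_N$. Fix $n_0\in\mathcal F$, multiply by $e^{-in_0S}\,\overline{c_l}\,G_{l+1}(Z)$, and integrate over $\Sigma_j$. Exactly one term of the sum does not oscillate. Each of the others has frequency at least $\omega^{1/2}$, and is $O(\delta_\omega^\kappa\omega^{-1/2})$ after one integration by parts along $\mathcal T$. Therefore

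$$|\xi_{n_0}|\,\|G_{l+1}(Z)\|^2_{L^2(\Sigma_j)}\lesssim K\omega^{-1/2}.$$

By (15), $|\xi_{n_0}|\lesssim\omega^{-3/20}$. This proves the claim for large $N$.

*Step 3: Counting.* Fix all $X_n$ with $n\notin\mathcal F$. The vector $(\sigma,(\Lambda_iZ)_i)$ has at most $C\omega^{1/5}$ components, each of size $O(1)$. Its range can be divided into at most $\exp(C\omega^{1/5}N\log N)$ cells, within each of which (18) holds.

By Step 2, the points $(X_n)_{n\in\mathcal F}$ having a witness in a given cell lie in a cube of side $\frac12$. Such a cube has probability at most $4^{-K}$. Fubini's theorem gives, for large $N$,

$$\mathbb P(\mathcal B)\le\exp(C\omega^{1/5}N\log N)\,4^{-K}\le2^{-K}.$$

This is summable over $l$, $j\le N$ and $N$. The Borel–Cantelli lemma completes the proof. □

To pass from the boundary to the interior, we use the Carleman estimate of Fursikov and Imanuvilov [13, Ch. I, Lemma 1.2], see also [8]. We need only the following consequence, obtained by restricting it to a compact part of the time interval.

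*Let $\tilde\Omega$ be a smooth bounded domain, and let $O\subset\tilde\Omega$ be open and nonempty. Let $d>0$ and $\beta$ be smooth for $t$ in a neighbourhood of $J$. There are $C_0\ge1$ and weights $\varrho_s$, with $e^{-C_0s}\le\varrho_s\le1$ on $\tilde\Omega\times J$, such that*

$$s^{-1/2}\|\varrho_sz_t\|_{L^2}+s^{3/2}\|\varrho_sz\|_{L^2}\le C_0\|\varrho_s(z_t+d\Delta z)\|_{L^2}\qquad(s\ge C_0).\tag{19}$$

*This holds for all $z\in W_2^{2,1}$ which vanish for $t\notin J$, vanish on $O$, and satisfy $\partial_\nu z+\beta z=0$. The constant and the weights depend on $d$ and $\beta$ only through bounds for $1/d$, $d$, $\beta$ and their derivatives.*

Fix $m_0\ge2$. For a solution $y=(q,p)$ of (9) on $I_j$, define

$$\mathcal O_j(y)=\sup\Big\{\Big|\int_{\Sigma_j}u^2kp\Big|:\ k\in C_c^\infty(\Sigma_j),\ \|k\|_{C^{m_0}}\le1\Big\}.$$

**Proposition 5** *Let $X$ be as in Proposition 4. There are $c,C>0$ and $j_2$ such that*

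$$\|y(t_j)\|\le e^{-cj^5}\|y(t_{j+1})\|+Ce^{j^{11/2}}\mathcal O_j(y)\qquad(j\ge j_2).\tag{20}$$

*This holds for every solution $y$ of (9) along every solution in the frame with wall temperature $w_{X,\sigma}$, $\sigma\in\mathcal P$.*

**Proof:** We may assume $\|y(t_{j+1})\|=1$. By Proposition 1(b), we may also assume $\mathcal O_j(y)\le e^{-j^{11/2}}$, and the quadruple is normalized for large $j$. Take $N=j^5$. The constant $c>0$ may decrease from line to line.

*Step 1: Both traces are small.* Take for $k$ the product of $p$ with a cut-off function which equals one outside a strip of width $\tau$ along the boundary of $\Sigma_j$. By (11),

$$\|p\|^2_{L^2(\Sigma_j)}\lesssim\tau^{-m_0}\mathcal O_j(y)+\tau .$$

A suitable choice of $\tau$ gives $\|p\|_{L^2(\Sigma_j)}\le e^{-cj^{11/2}}$.

Let $N'=\lceil40N\log_2N\rceil$. Since $\varepsilon_{N'}^2\ge\exp(-Cj^5\log^2j)$, we have $\|p\|_{L^2(\Sigma_j)}\le\varepsilon_{N'}^2$ for large $j$. Proposition 4 with $N'$ and $l=0$ gives

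$$\|G_1\|_{L^2(\Sigma_j)}<2^{-N'/20}\le\varepsilon_N^2 .$$

The same proposition with $N$ and $l=1$ then gives $\|\ell q\|_{L^2(\Sigma_j)}<2^{-N/20}$. Since $|\ell|\ge1/B$ on $\Sigma_j$, interpolation with (11) yields

$$\|y\|_{C^2(\Sigma_j)}\le e^{-cj^5}.\tag{21}$$

*Step 2: Propagation of smallness.* Choose a disc $\Gamma_1\Subset\Gamma_0$ and $\zeta\in C_c^\infty(\Gamma_0)$ equal to one near $\overline\Gamma_1$. Subtract from $y$ the function

$$\zeta(x')\,\big(q(x',t),\ (1+\beta r)p(x',t)\big),$$

cut off in $r$. The result $\tilde y=(\tilde q,\tilde p)$ satisfies the boundary conditions in (9) and has zero Cauchy data near $\overline\Gamma_1$. On $I_j'$ it solves the equations in (9) up to an error of size $Ce^{-cj^5}$.

Push a part of $\Gamma_1$ outwards to obtain a smooth domain $\tilde\Omega\supset\Omega$. Extend $\tilde y$ by zero, extend $u>0$ and $\beta$ smoothly, and take $O=\tilde\Omega\setminus\overline\Omega$.

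Choose $\vartheta\in C_c^\infty(I_j')$ with $0\le\vartheta\le1$ and $|\vartheta'|\le Cj^2$, equal to one on the middle third $I^*$ of $I_j'$. Set $s=cj^5/(2C_0)$, with $c$ from (21). Distinguishing the cases $\vartheta\ge e^{-3C_0}$ and $\vartheta<e^{-3C_0}$, we find

$$|(\vartheta^s)'|\le Csj^2\vartheta^s+Ce^{-2C_0s}.$$

Thus $(\hat q,\hat p)=\vartheta^s\tilde y$ satisfies

$$\begin{aligned}
|\hat p_t+u^2\Delta\hat p|&\le C|\hat q|+Csj^2|\hat p|+F,\\
|\hat q_t+\Delta\hat q|&\le C|\hat p_t|+Csj^2(|\hat p|+|\hat q|)+F,
\end{aligned}$$

where $\|F\|_{L^2}\le Ce^{-2C_0s}$. Write $|z|_s=\|\varrho_sz\|_{L^2}$. Since $sj^2=o(s^{3/2})$, estimate (19) gives

$$s^{-1/2}|\hat p_t|_s+s^{3/2}|\hat p|_s\le C(|\hat q|_s+|F|_s),$$

and then $s^{3/2}|\hat q|_s\le Cs^{1/2}(|\hat q|_s+|F|_s)$. For large $j$ it follows that $|\hat p|_s+|\hat q|_s\le|F|_s$. Hence

$$\|y\|_{L^2(\Omega\times I^*)}\le Ce^{-C_0s}.$$

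Proposition 1(b), applied backwards in time, now gives $\|y(t_j)\|\le e^{-cj^5}$ with a smaller $c$. □

## 5 Exact Controllability

**Theorem 1** *Assume (H1) and (H2), and let $w_{X,\sigma}$ be given by (7), in case (I) or (II). For almost every $X$ the following holds simultaneously for all $\sigma\in\mathcal P$, all $t_0<t_1$ and all open $\Gamma\subset\partial\Omega$. Every smooth solution $(\bar\phi,\bar T)$ on $[t_0,t_1]$ with wall temperature $w_{X,\sigma}$ which satisfies*

$$\chi\,\lambda(\bar\phi)\not\equiv0\quad\text{on }\Gamma\times(t_0,t_1)\tag{22}$$

*is locally exactly controllable from $\Gamma$.*

**Proof:** There are countably many frames, so almost every $X$ satisfies Proposition 4 for all of them. By (22), the given solution belongs to a frame with $\overline\Gamma_0\subset\Gamma$ and $J^+\subset[t_0,t_1]$.

*Step 1: The linear problem.* Let $j\ge j_2$ and $\|U(t_j)\|=1$. We claim that, for a suitable constant $C_1$, some $k\in C_c^\infty(\Sigma_j)$ satisfies

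$$\|k\|_{C^{m_0}}\le C_1e^{j^{11/2}},\qquad\|U(t_{j+1})\|\le C_1e^{-cj^5}.\tag{23}$$

The final states produced by controls obeying the first bound form a convex set. If the claim fails, we separate this set from the ball defined by the second bound. By (10), this yields an adjoint solution with $\|y(t_{j+1})\|\le C$ and

$$C_1e^{-cj^5}\le C\|y(t_j)\|-\alpha C_1e^{j^{11/2}}\mathcal O_j(y).$$

For large $C_1$ this contradicts (20).

On $I_{j+1}$ we use no control. By Proposition 1(b), (c) and linearity, and after decreasing $c$,

$$\|U(t_{j+2})\|_Y\le e^{-cj^5}\|U(t_j)\|_Y\qquad\text{for large }j .$$

*Step 2: The nonlinear problem.* Let $e_j$ be the $Y$-norm of $(\phi-\bar\phi,T-\bar T)(t_j)$. On $[t_j,t_{j+2}]$ we apply the control $k_j$ which Step 1 provides for this deviation. If $e^{j^{11/2}}e_j$ is small, Proposition 2 gives

$$e_{j+2}\le e^{-cj^5}e_j+Ce^{2j^{11/2}}e_j^2 .$$

Put $c'=c/20$. Since $(j+2)^6-j^6\le13j^5$ for large $j$, the bound $e_j\le e^{-c'j^6}$ implies $e_{j+2}\le e^{-c'(j+2)^6}$.

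Choose a large $j_0$, and use no control before $t_{j_0}$. If $\rho$ is small, Proposition 2 gives the bound for $e_{j_0}$. It then holds for $j=j_0,j_0+2,\dots$

On $[t_j,t_{j+2}]$, the norm of $k_j$ in $C^{m_0}$ is at most $C\exp(j^{11/2}-c'j^6)$. So are the norms of the deviation in $W_6^{2,1}$ and in $C([t_j,t_{j+2}];Y)$. These bounds are summable, and their sum tends to zero as $j_0\to\infty$.

Hence, for $j_0$ large, $k=\sum k_j$ has property 1 of (CP), and (5) holds. The deviation belongs to $W_6^{2,1}$ up to $t_\infty$ and vanishes at $t_\infty$. Its extension by zero solves (CP). □

**Remark:** For the logarithmic potential on $(0,1)$ with $\lambda(\phi)=\phi$, condition (22) only requires $\chi\not\equiv0$ on $\Gamma\times(t_0,t_1)$. Now let $\lambda(\phi)=\phi$ and $s_0'(0)=0$, as for a symmetric double well. Then (1) is a linear equation for $\phi$ with a bounded potential. By unique continuation and backward uniqueness, (22) excludes in addition only $\bar\phi\equiv0$. That target cannot be reached from any $\phi_0\not\equiv0$.

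For time-independent data, the local result can be continued along families of steady states. The argument is the staircase method, see [11, 22].

**Theorem 2** *Assume (H1), (H2) and case (II), and let $v$, $w^0$ and $\chi$ be independent of $t$. For almost every $X$ the following holds.*

*Let $\Gamma\subset\partial\Omega$ be open. Let $\mathcal K\subset\mathcal P\times C^2(\overline\Omega)^2$ be a compact connected set of triples $(\sigma,\phi,T)$, where $(\phi,T)$ is a steady state for $w_{X,\sigma}$ with $\chi\lambda(\phi)\not\equiv0$ on $\Gamma$. Given $\varepsilon>0$ and $m_0\ge2$, any state in $\mathcal K$ can be steered exactly to any other in finite time by a wall temperature*

$$w=w_{X,\sigma(t)}+k .$$

*Here $\sigma(\cdot)$ is smooth, $k(\cdot,t)$ is supported in $\Gamma$, and $\|k\|_{C^{m_0}}\le\varepsilon$. At every time the state is within uniform distance $\varepsilon$ of a state in $\mathcal K$. In particular, pointwise state constraints which hold strictly on $\mathcal K$ hold during the transfer.*

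**Proof:** By elliptic regularity, the states in $\mathcal K$ are bounded in every $C^m$. Regard them as solutions on $[0,1]$. By compactness, finitely many frames with $t_\infty=\frac12$, $j_1=4$ and $\overline\Gamma_0\subset\Gamma$ contain them all. The constants in Propositions 2 and 5, and hence the radius $\rho$ in Theorem 1, are therefore uniform on $\mathcal K$.

Since $\mathcal K$ is connected, any two of its points are joined by a finite chain in $\mathcal K$ with steps smaller than a prescribed $\rho'$. In each step we first move $\sigma$ smoothly to its next value during one unit of time. By Proposition 2, the state stays within $C\rho'$ of the next steady state in $Y$. If $C\rho'<\rho$, Theorem 1 brings it exactly to that state in a second unit of time. □

Such continua arise from homogeneous equilibria. Let $v=0$ and $w^0=\sigma$. Consider a compact arc of constant solutions of $s_0'(\phi)+\lambda(\phi)/\sigma=0$, with $\sigma>0$ in the interior of $\mathcal P$. Suppose that along this arc $\lambda\neq0$ and $-\mu$ is never a positive Neumann eigenvalue of $-\Delta$. Take the mean of $\phi$ as the parameter and $\sigma$ as an unknown. The linearized stationary problem is then invertible, so the arc persists for small $\chi$. It may contain folds and unstable states.

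## 6 An Obstruction at Constant Wall Temperatures

We finally show that the random term cannot be omitted. Quadratic obstructions of this kind are known for other parabolic equations [20, 6]. Here the sign comes from the convexity of $u\mapsto1/u$.

**Theorem 3** *Assume (H1) and (H2), let $\Omega$ be the unit ball, and let $v=0$. Let $E\subset D$ be an open interval on which $T_*=-\lambda(\phi_*)/s_0'(\phi_*)$ is finite, positive, and not constant on any subinterval.*

*For a dense set of $\phi_*\in E$ there are $\varepsilon_0,\tau_0>0$ and $\theta_0\in C_c^\infty(\Omega)$ with the following property. Let $\varepsilon>0$ be sufficiently small and $0<\tau\le\tau_0$. Whatever the wall temperature, no solution on $[0,\tau]$ which starts at $(\phi_*,T_*+\varepsilon\theta_0)$ and satisfies*

$$|\phi-\phi_*|+|T-T_*|\le\varepsilon_0\tag{24}$$

*equals $(\phi_*,T_*)$ at time $\tau$.*

For the logarithmic potential with $\lambda(\phi)=\phi$, one can take $E=(0,\frac12)$.

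**Proof:** It suffices to find one such $\phi_*$ in each nondegenerate compact interval $E'\subset E$ on which $T_*\neq1$. The constants $c$, $C$ and $\varepsilon_0$ below are uniform on $E'$. The quantities $\ell$ and $\mu$ are evaluated at $(\phi_*,T_*)$.

*Step 1: A weighted estimate.* Put $\psi=\phi-\phi_*$, $\eta=1/T-1/T_*$, and

$$\Phi=\frac\ell a\log\frac{\lambda(\phi)}\ell,\qquad \mathcal E=T-T_*+\ell\psi+\frac a2\psi^2,\qquad h=\frac{1-|x|^2}2 .$$

For small $\varepsilon_0$, the sizes of $\Phi$ and $\psi$ are comparable. The equations become

$$\Phi_t-\Delta\Phi+\mu\Phi+\ell\eta=R_1,\qquad \mathcal E_t=-\Delta\eta,\qquad \mathcal E=\ell\Phi-T_*^2\eta+R_2,\tag{25}$$

where

$$R_1=\frac a\ell|\nabla\Phi|^2+O(\Phi^2),\qquad R_2=T_*^2T\eta^2+O(\Phi^2).$$

Let $\Theta=\int_0^\tau\|h\eta\|^2dt$ and $\Theta_0=\|\psi(0)\|^2+\|\eta(0)\|^2$. We claim that for $\tau\le1$

$$\sup_{t\le\tau}\big(\|\Phi\|^2+\|h^2\eta\|^2\big)+\int_0^\tau\|\nabla\Phi\|^2dt\le C(\Theta_0+\Theta).\tag{26}$$

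Write $A=\|\psi\|^2+\|h\eta\|^2$. Testing (1) with $h^2\psi$ gives

$$\frac d{dt}\|h\psi\|^2+\|h\nabla\psi\|^2\le CA .$$

Next we test $\mathcal E_t=-\Delta\eta$ with $h^4\mathcal E$ and use $\nabla\mathcal E=-T^2\nabla\eta+\lambda(\phi)\nabla\psi$. This gives

$$\frac d{dt}\|h^2\mathcal E\|^2+c\|h^2\nabla\eta\|^2\le C\|h\nabla\psi\|^2+CA .$$

Since $\Delta h^2=2-10h$, the function $\tilde\Phi=\Phi-\frac\ell2h^2\mathcal E$ satisfies

$$\tilde\Phi_t-\Delta\Phi=\frac\ell2\operatorname{div}\big(h^2\nabla\eta-\eta\nabla h^2\big)-5\ell h\eta-\mu\Phi+R_1 .$$

We test this with $\tilde\Phi$. There are no boundary terms. The gradient term in $R_1$ is absorbed, because $|\tilde\Phi|\le C\varepsilon_0$. We obtain

$$\frac d{dt}\|\tilde\Phi\|^2+\|\nabla\Phi\|^2\le C\big(\|h^2\nabla\eta\|^2+\|h\nabla\psi\|^2+A\big).$$

Finally, $\|\psi\|+\|h^2\eta\|\le C(\|\tilde\Phi\|+\|h^2\mathcal E\|)$. A linear combination of the three differential inequalities and Gronwall's lemma prove (26).

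*Step 2: An invisible adjoint mode.* If $\kappa>0$ and $\tan\kappa=\kappa$, then

$$F_\kappa(x)=\frac{\sin\kappa|x|}{|x|\sin\kappa}$$

is a Neumann eigenfunction with eigenvalue $\kappa^2$. It equals one on $\partial\Omega$, and $|F_\kappa|\le(1+\kappa^2)^{1/2}$. The pair $e^{zt}\big((T_*^2z-\kappa^2)F_\kappa/\ell,\ F_\kappa\big)$ solves the differential equations in (9) if

$$(\kappa^2+\mu-z)(\kappa^2-T_*^2z)=\ell^2z .$$

For large $\kappa$ this equation has real roots $z_1(\kappa)=\kappa^2+O(1)$ and $z_2(\kappa)=\kappa^2T_*^{-2}+O(1)$. They depend continuously on $\phi_*\in E'$.

The $n$-th positive solution of $\tan\kappa=\kappa$ is $n\pi+O(1)$. We can therefore choose arbitrarily large solutions $\kappa_1,\kappa_2$ whose ratio $\kappa_2/\kappa_1$ approaches an interior point of the range of $T_*$ on $E'$. By the intermediate value theorem, there is $\phi_*\in E'$ with $z_1(\kappa_1)=z_2(\kappa_2)=:z$, and $z$ is as large as we wish.

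Set

$$p=\frac{2(F_{\kappa_1}-F_{\kappa_2})}{\kappa_2^2-\kappa_1^2},\qquad q=\frac{T_*^2zp+\Delta p}\ell .$$

On $\partial\Omega$ we have $p=\partial_\nu p=\partial_\nu q=0$ and $\Delta p=2$. Thus $p=h^2+O(h^3)$, with a constant depending on $z$. Since $|\kappa_2^2-\kappa_1^2|\ge cz$, we obtain

$$p\ge\tfrac12h^2-C_zh^4,\qquad|q|\le C\sqrt z .\tag{27}$$

*Step 3: The drift.* Let $\mathcal I(t)=\int_\Omega(p\,\mathcal E-q\Phi)\,dx$. By (25) and Green's formula, in which all boundary terms vanish,

$$\mathcal I'+z\mathcal I=z\int_\Omega pR_2\,dx-\int_\Omega qR_1\,dx .$$

For $\tau\le1/z$, estimates (26) and (27) give

$$e^{z\tau}\mathcal I(\tau)-\mathcal I(0)\ge cz\Theta-\big(C\sqrt z+C_z\tau\big)(\Theta_0+\Theta).$$

We first choose $z$ so large that $C\sqrt z\le cz/2$, which fixes $\phi_*$. We then choose $\tau_0\le 1/z$ with $C_z\tau_0\le cz/2$. It follows that

$$e^{z\tau}\mathcal I(\tau)\ge\mathcal I(0)-cz\Theta_0 .$$

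Take $\theta_0\in C_c^\infty(\Omega)$ with $\int_\Omega p\theta_0\,dx=1$. Then $\mathcal I(0)=\varepsilon$ and $\Theta_0\le C_z\varepsilon^2$. Hence $\mathcal I(\tau)>0$ for small $\varepsilon$, whereas $\mathcal I$ vanishes at the equilibrium. □
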